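\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\LARGE \bf Size-Independent Convergence Rates for Random\\ Asynchronous Iterations with History-Dependent Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random asynchronous averaging can reach consensus on periodic directed networks even when the update probabilities depend on the whole past. This paper determines the worst-case speed of this convergence. The coupling matrix is any fixed irreducible stochastic matrix, and $\tau$ is its relaxation time. Given the past, each agent updates without any other specified agent with probability at least $p$, and the individual update probabilities are at most a constant times $p$ and differ by at most $\eps p$. We prove that the expected disagreement decays at an exponential rate of at least $cp\tau^{-2}e^{-C\eps\tau}$. The size of the network enters only through a prefactor. Directed rings show that both the factor $\tau^{-2}$ and the exponential dependence on $\eps\tau$ are necessary. If the agents share epoch boundaries and know $\tau$ and their clock rates up to constants, a private random thinning of their clocks raises the guaranteed rate to order $p/(\tau\log\tau)$ for large $\tau$. The method also gives a size-independent rate for damped deterministic iterations with bounded delays and bounded gaps between updates.
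\end{abstract}

\section{Introduction}

In a distributed coordination algorithm (DCA) of averaging type, each agent repeatedly replaces its state by a weighted mean of the states it can observe. The outcome depends on the timing. A matrix that yields consensus under simultaneous updates may fail under another schedule, and the reverse also happens \cite{XC}. In 2018, Chen, Xia, Cao and L\"u showed that suitable random timing yields consensus on every rooted network, periodic or not \cite{CXCL}. Their update probabilities may depend on the entire history. Such a model covers clocks that react to load, to the states of the agents, or to an attacker.

How long does consensus take under such clocks? The general arguments wait for a product of update matrices to become scrambling \cite{CXCL,QCA}. The same idea underlies the deterministic theory of partially asynchronous iterations \cite{BT}, where it gives rates that are exponentially small in the number $N$ of agents or in the depth of a spanning tree \cite{NO,AB}. These rates vanish as $N$ grows, even on sparse expanders.

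Sharper tools exist for special clocks. In 2022, Elboim, Peres and Peretz obtained spectral bounds for independent Poisson clocks of equal rate \cite{EPP}. Their rate is size-independent for reversible networks and for networks with self-weights. For periodic non-reversible networks it carries a factor of order at most $1/N$ \cite[Theorem 2.5]{EPP}. In 2026, Gerencs\'er and Kornyik bounded the rate of push-sum under Markovian communication \cite{GK}. With history-dependent clocks, however, the weighted average of the states is not a martingale, and the moments of the state obey no closed linear recursion.

We show that a single number still controls the rate: the relaxation time $\tau$ introduced by Chatterjee \cite{Ch}. For a fixed irreducible coupling matrix, the contributions are the following.
\begin{itemize}
\item[a).] Suppose that the clocks have conditional rates of order $p$, separate every pair of agents with probability at least $p$, and have relative bias at most $\eps$. Then the consensus rate is at least $cp\tau^{-2}e^{-C\eps\tau}$, whatever $N$ is. Reversibility, aperiodicity, self-weights and lower bounds on the positive weights are not needed.
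\item[b).] This law is optimal in the worst case, up to the constants $c$ and $C$. Thus a bias of order $1/\tau$ changes the worst-case rate only by a constant factor, while a fixed bias changes it exponentially.
\item[c).] Agents that share epoch boundaries, and know bounds on $\tau$ and on their clock rates, can remove the exponential loss by ignoring some of their ticks.
\item[d).] The damped partially asynchronous iteration has rate at least $e^{-C\tau}$, where $C$ depends only on the step size and on the bound for delays and update gaps.
\end{itemize}

The starting point is the idea of \cite{CXCL} to follow two walkers along one labelled route. There the walkers run backward in time on a cycle of length up to $N(N-1)$. Here they run forward in time, and they need to close a gap of only $O(\tau)$. The main new step is an inequality showing that irregular timing cannot keep the walkers concentrated on a small part of the network.

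Section \ref{se:2} fixes the model, Section \ref{se:3} states the results, and Section \ref{se:4} lays out the argument. Section \ref{se:5} works out two examples and Section \ref{se:6} concludes. All proofs and two corollaries are in the appendix.

\section{Preliminaries and Problem Formulation}\label{se:2}

\subsection{Preliminaries}

Let $V=\{1,\dots,N\}$ with $N\ge2$. Throughout, $A=(a_{ij})$ is an irreducible row stochastic matrix, $\pi$ is its stationary distribution, and $\pi_*=\min_i\pi_i$. For $f,g\in\mathbb{R}^N$ write
\[
\bar g=\sum_i\pi_ig_i,\qquad \langle f,g\rangle=\sum_i\pi_if_ig_i,
\]
and let $\|g\|_1\le\|g\|_2$ be the norms of $L^1(\pi)$ and $L^2(\pi)$. Put $\Delta(g)=\max_ig_i-\min_ig_i$. Inequalities between vectors are entrywise. The adjoint $A^*$ has entries $\pi_ja_{ji}/\pi_i$. It is stochastic, and both $A$ and $A^*$ preserve means and have norm one in $L^2(\pi)$.

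The \emph{relaxation time} $\tau$ is the least constant such that
\[
\|g-\bar g\|_2\le\tau\|(I-A)g\|_2\quad\mbox{for all } g .
\]
Thus $1/\tau$ is the second smallest singular value of $I-A$ \cite{Ch}. It is the same for $A$ and $A^*$, and $1/2\le\tau<\infty$ even when $A$ is periodic. By \cite[Theorem 1.5]{Ch}, $\tau\le16/\Phi^2$, where
\[
\Phi=\min_{0<\pi(S)\le1/2}\ \frac1{\pi(S)}\sum_{i\in S,\,j\notin S}\pi_ia_{ij}
\]
is the conductance.

Let $Q\in\{A,A^*\}$. As in \cite{Ch}, one can write $g-\bar g=(I-Q)v$ with $\|v\|_2\le\tau\|g\|_2$. Telescoping then gives
\begin{equation}\label{eq:ces}
\Big\|\sum_{m=m_0}^{m_1-1}Q^mg\Big\|_2\le(m_1-m_0)|\bar g|+2\tau\|g\|_2 .
\end{equation}

We also use the Chernoff bound: a binomial variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$. By stochastic domination, it applies to dependent trials whose conditional success probabilities are bounded below.

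\subsection{Problem Formulation}

At step $k\ge0$ the agents in a random set $\sigma_k\subseteq V$ update:
\begin{equation}\label{eq:dca}
x_i(k+1)=\begin{cases}\sum_ja_{ij}x_j(k),& i\in\sigma_k,\\ x_i(k),& i\notin\sigma_k.\end{cases}
\end{equation}
The vector $x(0)$ is deterministic. The history is any filtration $(\F_k)$ for which $\sigma_k$ is $\F_{k+1}$-measurable. We write $\PP_k$ and $\E_k$ for probability and expectation given $\F_k$.

We say that DCA (\ref{eq:dca}) \emph{has rate at least} $\gamma>0$ if
\begin{equation}\label{eq:rate}
\E\,\Delta(x(k))\le\frac{6\tau}{\pi_*}\,e^{-\gamma k}\,\Delta(x(0))
\end{equation}
for all $k$ and $x(0)$. The intervals $[\min_ix_i(k),\max_ix_i(k)]$ are nested, so (\ref{eq:rate}) implies almost sure convergence to a common value. The prefactor affects the time to reach a given accuracy only through its logarithm.

\section{Rates of Random Asynchronous Consensus}\label{se:3}

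The main result is as follows.

\begin{theo}\label{th:main}
Let $p>0$, $\kappa\ge1$ and $\eps\ge0$. Suppose that almost surely, for all $k$ and all $i\ne j$,
\begin{itemize}
\item[a)] $\PP_k(i\in\sigma_k,\ j\notin\sigma_k)\ge p$;
\item[b)] $\PP_k(i\in\sigma_k)\le\kappa p$;
\item[c)] $|\PP_k(i\in\sigma_k)-\PP_k(j\in\sigma_k)|\le\eps p$.
\end{itemize}
Then DCA (\ref{eq:dca}) has rate at least
\[
\gamma=\frac{p}{(50L)^2}\,(1+\eps)^{-3L},\qquad L=450\,\tau\,(1+\ln\kappa).
\]
\end{theo}

Condition a) excludes synchronous updating, which fails for periodic $A$. Condition b) fixes the time scale. Condition c) only names the bias, since a) and b) imply it with $\eps=\kappa-1$. Within these limits an adversary may choose the law of $\sigma_k$ after seeing the network and the whole past, as in the semi-random sources of \cite{SV}.

Both clock models of \cite{CXCL} are covered. For a global clock that selects one agent with conditional probabilities of order $1/N$, one has $p$ of order $1/N$ and $\kappa$ bounded. For conditionally independent local clocks with probabilities in $[\alpha,1-\alpha]$, one may take $p=\alpha^2$ and $\kappa=\alpha^{-2}$. More generally, the hypotheses of \cite[Theorem 1]{CXCL} with $\chi=V$ imply a) and b) with $p=\alpha$ and $\kappa=1/\alpha$.

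Next we show that the form of $\gamma$ cannot be improved. The \emph{directed ring} has $a_{i,i-1}=1$, with indices modulo $N$. This matrix is unitary, so $\tau=1/(2\sin(\pi/N))\le N/4$, where $\pi$ here is the circle constant.

\begin{theo}\label{th:sharp}
Let $A$ be the directed ring with $N$ a multiple of $4$. Let $\eps\ge0$, $\kappa=2+\eps$ and $0<p\le1/(2\kappa)$. There are $x(0)\in\{0,1\}^N$ and conditionally independent clocks satisfying a)--c) such that
\[
\PP\big(\Delta(x(k))=1\big)\ge(1-\gamma')^k\quad\mbox{for all }k,
\]
where $\gamma'=\kappa p\,\tau^{-2}(1+\eps/2)^{-\tau}$.
\end{theo}

Take, for instance, $\kappa=3$, $\eps\le1$ and $p\le1/6$. For large $\tau$, the best rate that holds for all networks with relaxation time at most $\tau$ then lies between
\[
cp\,\tau^{-2}e^{-C\eps\tau}\quad\mbox{and}\quad Cp\,\tau^{-2}e^{-c\eps\tau},
\]
with absolute constants $c,C>0$. For fixed $p$, it is at least an inverse polynomial in $\tau$ exactly when $\eps=O(\tau^{-1}\log\tau)$. This is a worst-case statement, and individual networks can be much faster. The constants have not been optimized.

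The agents can defend themselves by changing only their timing. Let $\hat\sigma_k$ be the set of agents whose clocks tick at step $k$. Given integers $n,H\ge1$, the \emph{thinned clocks} are defined as follows. At each time $0,n,2n,\dots$, every agent $i$ independently draws a fresh number $\beta_i$ with
\[
\PP(\beta_i=2^j)=2^{-j}/H,\qquad 1\le j\le H,
\]
and $\beta_i=1$ otherwise. During the next $n$ steps it accepts each tick with probability $1/\beta_i$, using a fresh coin. The accepted ticks form $\sigma_k$. The rare slow agents act like the heavy-tailed traps of \cite{Bo}.

\begin{theo}\label{th:thin}
Let $\ell\ge64\tau$ be an integer. Suppose that each agent ticks with probability in $[p,\kappa p]$, conditionally on everything drawn earlier, including the current numbers $\beta_i$. There are $n$ and $H$, depending only on $\ell$, $p$ and $\kappa$, such that DCA (\ref{eq:dca}) with thinned clocks has rate at least
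\[
c_\kappa\,\frac{p}{\ell\ln\ell},
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{theo}

On the ring, a value must be copied order $\tau$ times in succession to cross the network. Hence, for fixed $\kappa$, no rule for ignoring ticks can improve the time scale $\tau/p$ there.

Finally, consider the partially asynchronous model \cite{BT}. The sets $\sigma_k$ are deterministic, and an agent $i\in\sigma_k$ computes
\begin{equation}\label{eq:delay}
x_i(k+1)=(1-\eta)x_i(k)+\eta\sum_ja_{ij}x_j(k-d_{ij}(k)).
\end{equation}
The other agents keep their states, and $x(k)=x(0)$ for $k<0$.

\begin{theo}\label{th:det}
Let $0<\eta<1$. Suppose that $0\le d_{ij}(k)<B$ and that every agent updates at least once in any $B$ consecutive steps. Then
\[
\Delta(x(k))\le3\pi_*^{-1/2}e^{-\gamma k}\Delta(x(0)),\qquad\gamma=e^{-C\tau},
\]
where $C$ depends only on $B$ and $\eta$.
\end{theo}

\section{Technical Skeleton}\label{se:4}

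Theorems \ref{th:main}, \ref{th:thin} and \ref{th:det} rest on one argument, which we describe in four steps.

First, we represent disagreement by signed mass carried by tokens. Let $P\in\{A,A^*\}$, let $Q=P^*$, and let $Z$ be a finite set, which is needed only for delays. The state of a \emph{token} is a pair $(i,z)\in V\times Z$.

Step $k$ is governed by an $\F_{k+1}$-measurable \emph{rule} that assigns a jump probability to each state. A token that jumps from node $i$ lands at node $j$ with probability $P_{ij}$, where $j=i$ is allowed. Otherwise it stays at $i$. The rule also gives the new $z$ as a function of the old state, the decision to jump and the new node.

The successive nodes $X_0,X_1,\dots$ form the \emph{route} of the token. The route is a Markov chain with matrix $P$, and its densities with respect to $\pi$ evolve by $Q$. We draw it in advance, together with the private coins that decide the jumps. Given the starting state, these are independent of the rules. Whether a token has made exactly $m$ jumps by a given time depends on its route only through $X_0,\dots,X_m$.

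Let $u(0)$ be a signed measure on $V\times Z$ of total mass zero, and let $u(k)$ evolve by the transition probabilities of the realized rules. Put
\[
f_k(i)=\frac1{\pi_i}\sum_z|u(k)(i,z)|,\qquad\mu_k=\|f_k\|_1 .
\]
The total variation $\mu_k$ never increases. The next lemma is the familiar view of residuals as cash that is passed between nodes (see \cite{ABL}). It lets us avoid conditioning on the future.

\begin{lemm}\label{le:res}
For DCA (\ref{eq:dca}), let $r(k)=(A-I)x(k)$. Then $u(k)(i)=\pi_ir_i(k)$ evolves as above, with $P=A^*$, with $Z$ a single point, and with tokens that jump exactly when their node is in $\sigma_k$. Moreover, $\|f_0\|_2\le\Delta(x(0))$ and $\Delta(x(k))\le2\tau\mu_k/\pi_*$.
\end{lemm}

Fix positive integers $\ell\ge64\tau$, $K$ and $n$, a positive multiple $T$ of $n$, and $h\in(0,1]$. Note that $\ell\ge32$. Put
\[
\nu=\lceil3+\ln K\rceil,\qquad D=\nu\ell .
\]
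Two routes $X,Y$ \emph{merge} if there are $0\le a,b\le D$ with $X_{a+m}=Y_{b+m}$ for all $m\ge0$. We use two properties. Both concern tokens with \emph{fixed} routes, started in arbitrary states at any time $k$ that is a multiple of $n$.
\begin{itemize}
\item[(P)] \emph{Progress.} The number $J$ of jumps in the next $n$ steps satisfies $\PP_k(J<\ell)\le1/32$, and $\PP_k(J>m)\le2^{-m}$ for all $m\ge K\ell$.
\item[(M)] \emph{Meeting.} For two tokens with merging routes and independent coins,
\[
\frac1T\sum_{t=0}^{T-1}\PP_k(\mbox{equal states at time }k+t)\ge h .
\]
\end{itemize}

Second, we show that mass does not stay concentrated. Concentration is measured after smoothing by the resolvent:
\[
R=(I+\ell(I-Q))^{-1},\qquad s_k=\|Rf_k\|_2 .
\]
The matrix $R$ is a convex combination of the powers of $Q$. It is therefore nonnegative, commutes with $Q$, preserves means and has norm one. Its purpose is to turn the conservation equation for stopping rules \cite{LW} into a pointwise bound that holds for every timing.

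\begin{lemm}\label{le:stop}
Suppose that nonnegative vectors $e_m,w_m$, $0\le m<m_1$, satisfy
\begin{equation}\label{eq:rec}
e_0+w_0=f,\qquad e_m+w_m=Qw_{m-1}\quad(m\ge1).
\end{equation}
Then $w_m\le Q^mf$, and for $0\le m_0<m_1$,
\[
R\sum_{m=m_0}^{m_1-1}e_m\le Q^{m_0}Rf+\frac1\ell\sum_{m=m_0}^{m_1-1}Rw_m .
\]
\end{lemm}

This leads to a two-norm inequality of Lasota--Yorke type \cite{LY}, which is what removes $N$ from the rate.

\begin{lemm}\label{le:spread}
If (P) holds and $n$ divides $k$, then
\[
\E_ks_{k+n}\le\tfrac12s_k+2K\mu_k .
\]
\end{lemm}

Third, we show that positive and negative mass cancel when they are not concentrated. The proof places them on merging routes by a shift-coupling \cite{AT}.

\begin{lemm}\label{le:cancel}
If (M) holds and $n$ divides $k$, then
\[
\E_k\mu_{k+T}\le(1-h)\mu_k+\frac{h}{32K}s_k .
\]
\end{lemm}

The two inequalities are combined in a weighted norm, as in the proof of Harris' theorem in \cite{HM}.

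\begin{lemm}\label{le:transfer}
If (P) and (M) hold, then for all $k$,
\[
\E\mu_k\le3e^{-hk/(4T)}\|f_0\|_2 .
\]
\end{lemm}

Finally, we verify (P) and (M) for each clock model. At this stage the network has disappeared, and only two tokens on a line remain.

\section{Numerical Examples}\label{se:5}

The values in this section come from exact formulas rather than simulation.

\begin{exam}
Take the directed ring with $N=2M$, and let $M$ consecutive agents start at $1$ and the others at $0$. Use the clocks from the proof of Theorem \ref{th:sharp} with $p=1/6$. In the notation of that proof, the mean time $t_y$ to pass from $y$ to $y-1$ satisfies $t_M=1/(b+d)$ and $t_y=(1+bt_{y+1})/d$.

For $\eps=0$, all agents update with probability $1/3$. Then $b=d=2/9$, and the mean consensus time is $9M^2/4$. For $\eps=1$, one agent at each step updates with probability $1/2$ instead. Then $b=1/3$ and $d=1/6$, and the mean time is $8(2^M-1)-6M$. For $N=100$, the two times are $5625$ and about $9\times10^{15}$.
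\end{exam}

\begin{exam}
Let $W$ be a symmetric stochastic matrix whose eigenvalues, apart from a simple eigenvalue $1$, lie in $[-1/2,1/2]$. Let $A$ be the Kronecker product of the directed ring on three nodes with $W$. Then $A$ is normal and $\tau\le2$. It has period three, so the synchronous iteration does not reach consensus.

Suppose that one agent updates at each step, with history-dependent probabilities in $[1/(2N),2/N]$. Theorem \ref{th:main} applies with $p=1/(2N)$, $\kappa=4$ and $\eps=3$. The expected disagreement therefore falls by a factor $\delta$ within $O(N\log(N/\delta))$ single updates.
\end{exam}

\section{Conclusions}\label{se:6}

For irreducible networks and clocks satisfying a)--c) with fixed $\kappa\ge3$ and $\eps\le1$, the worst-case rate of random asynchronous consensus is of order $p\tau^{-2}e^{-\Theta(\eps\tau)}$ for small $p$. The cost of history dependence is thus limited by the relaxation time, however large the network is. Thinning the clocks removes the exponential factor. We have not determined whether the logarithm in Theorem \ref{th:thin} is necessary, or whether that theorem holds without common epoch boundaries.

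\appendix

\subsection{Technical Details}

\textbf{Proof of Lemma \ref{le:res}:}
Let $\Theta_k$ be the diagonal indicator matrix of $\sigma_k$. Since $x(k+1)=x(k)+\Theta_kr(k)$,
\[
r(k+1)=(I-\Theta_k)r(k)+A\Theta_kr(k).
\]
Multiply row $j$ by $\pi_j$ and use $\pi_ja_{ji}=\pi_iA^*_{ij}$. This gives the stated evolution. The total mass is $\pi^T(A-I)x(k)=0$.

We have $f_k=|r(k)|$ and $|r_i(0)|\le\Delta(x(0))$. Every vector $g$ satisfies $\max_i|g_i|\le\pi_*^{-1/2}\|g\|_2$, and hence $\|g\|_2\le\pi_*^{-1/2}\|g\|_1$. Therefore
\[
\Delta(x(k))\le2\pi_*^{-1/2}\tau\|r(k)\|_2\le2\tau\mu_k/\pi_* .
\]
\hfill$\square$

\textbf{Proof of Lemma \ref{le:stop}:}
Induction gives $e_m+w_m\le Q^mf$. Put $w=\sum_{m=m_0}^{m_1-1}w_m$. Summing (\ref{eq:rec}) yields
\begin{align*}
\sum_{m=m_0}^{m_1-1}e_m&=e_{m_0}+w_{m_0}+Q(w-w_{m_1-1})-w\\
&\le Q^{m_0}f-(I-Q)w .
\end{align*}
Apply $R$, and note that $-R(I-Q)w=(Rw-w)/\ell\le Rw/\ell$. \hfill$\square$

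\textbf{Proof of Lemma \ref{le:spread}:}
Condition on $\F_k$, and write $f=f_k$, $\mu=\mu_k$, $s=s_k$ and $g=Rf$. Thus $\bar g=\mu$ and $\|g\|_2=s$.

Start tokens according to the positive measure $|u(k)|$. Given the rules, let $e_m$ and $w_m$ be the densities of $X_m$ on the events $\{J=m\}$ and $\{J>m\}$, respectively. The event $\{J\ge m\}$ depends on the route only through $X_0,\dots,X_{m-1}$, so (\ref{eq:rec}) holds. Since $f_{k+n}\le\sum_me_m$, we have $s_{k+n}\le\|F\|_2+\|G\|_2$, where
\[
F=R\sum_{m\ge\ell}e_m,\qquad G=R\sum_{m<\ell}e_m .
\]
All sums are finite because $J\le n$.

\emph{Tokens with at least $\ell$ jumps.} For each $0\le m_0<\ell$, Lemma \ref{le:stop} gives
\[
F\le Q^{m_0}g+\frac1\ell\sum_{m=m_0}^{K\ell-1}Q^mg+\frac1\ell\sum_{m\ge K\ell}Rw_m .
\]
Average this inequality over $m_0$. By (\ref{eq:ces}) and $2\tau/\ell\le1/32$, the first term then has norm at most $\mu+s/32$. The second has norm at most $K\mu+s/32$.

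For $m\ge K\ell$, conditioning on the route and using (P) gives $\E_kw_m\le2^{-m}Q^mf$. Since also $0\le Rw_m\le Q^mg$,
\[
\E_k\|Rw_m\|_2^2\le\langle Q^mg,\E_kRw_m\rangle\le2^{-m}s^2 .
\]
The third term therefore has expected norm at most $s\sum_{m\ge32}2^{-m/2}\le s/32$. Altogether,
\begin{equation}\label{eq:fast}
\E_k\|F\|_2\le2K\mu+3s/32 .
\end{equation}

\emph{Tokens with fewer than $\ell$ jumps.} Lemma \ref{le:stop} with $m_0=0$ and $m_1=\ell$ gives
\[
0\le G\le\hat g:=g+\frac1\ell\sum_{m<\ell}Q^mg,\qquad\|\hat g\|_2\le2s .
\]
We claim that $\E_kG\le\hat g/32$. For a fixed initial state and route, put $\rho_m=32\,\PP_k(J=m)$. This number depends on the route only through $X_0,\dots,X_m$, and $\sum_{m<\ell}\rho_m\le1$ by (P).

For $m<\ell$, let $\tilde e_m$ be the density of $X_m$ when routes are weighted by $\rho_m$. Let $\tilde w_m$ be its density when they are weighted by $1-\sum_{j\le m}\rho_j$. These vectors are nonnegative, and they satisfy (\ref{eq:rec}) by the Markov property of the route. Moreover, $\tilde e_m=32\,\E_ke_m$. Applying Lemma \ref{le:stop} to them proves the claim.

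It follows that
\[
\E_k\|G\|_2^2\le\langle\hat g,\E_kG\rangle\le s^2/8 .
\]
Add the square root of this bound to (\ref{eq:fast}), and use $8^{-1/2}+3/32<1/2$. \hfill$\square$

\textbf{Proof of Lemma \ref{le:cancel}:}
Condition on $\F_k$, write $\mu=\mu_k$ and $s=s_k$, and assume $\mu>0$. The positive and negative parts $u^\pm$ of $u(k)$ both have mass $\mu/2$. Let $f^\pm$ be the densities of their marginals on $V$, and put $\varphi=f^+-f^-$. Then $\bar\varphi=0$ and $|\varphi|\le f_k$, so $\|R\varphi\|_2\le s$.

Let $\Gamma=\ell^{-1}\sum_{m<\ell}Q^m$. Then
\[
\Gamma\varphi=\Gamma(I+\ell(I-Q))R\varphi=(\Gamma+I-Q^\ell)R\varphi ,
\]
so $\|\Gamma\varphi\|_2\le3s$. By (\ref{eq:ces}), $\Gamma$ has norm at most $1/32$ on vectors of mean zero. Hence
\begin{equation}\label{eq:overlap}
\|\Gamma^\nu\varphi\|_1\le3\cdot32^{1-\nu}s\le s/(32K).
\end{equation}

Start two tokens from the probability measures $2u^\pm/\mu$. Stop each route at an index that is independent of that route and is distributed as a sum of $\nu$ independent uniform variables on $\{0,\dots,\ell-1\}$. Both indices are at most $D$. The two endpoints have densities $2\Gamma^\nu f^\pm/\mu$.

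By (\ref{eq:overlap}), the stopped routes can be coupled so that their endpoints agree with probability at least $1-s/(32K\mu)$. When they agree, continue both by the same fresh Markov chain. Otherwise continue them independently. Each full route has its correct law, and the construction does not involve the future rules. Give the tokens independent coins.

Given the rules, each token thus has its correct law at every time. For $0\le t<T$, monotonicity and the coupling inequality at the fixed time $k+t$ give
\begin{align*}
\E_k\mu_{k+T}&\le\E_k\mu_{k+t}\\
&\le\mu\,\PP_k(\mbox{different states at time }k+t).
\end{align*}
Average over $t$, and apply (M) to each pair of merging routes. The result is
\[
\E_k\mu_{k+T}\le\mu-h\mu\Big(1-\frac{s}{32K\mu}\Big).
\]
\hfill$\square$

\textbf{Proof of Lemma \ref{le:transfer}:}
Let $T$ divide $k$. Applying Lemma \ref{le:spread} $T/n$ times and using the monotonicity of $\mu_k$ gives $\E_ks_{k+T}\le s_k/2+4K\mu_k$. Put $\Lambda_k=\mu_k+hs_k/(8K)$. By Lemma \ref{le:cancel},
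\[
\E_k\Lambda_{k+T}\le\Big(1-\frac h2\Big)\mu_k+\frac34\cdot\frac{hs_k}{8K}\le\Big(1-\frac h4\Big)\Lambda_k .
\]
Also $\Lambda_0\le2\|f_0\|_2$. For arbitrary $k$ we conclude that $\E\mu_k\le2e^{-h\lfloor k/T\rfloor/4}\|f_0\|_2$, and $2e^{1/4}<3$. \hfill$\square$

\textbf{Proof of Theorem \ref{th:main}:}
We may assume $\eps\le\kappa-1$. Use the tokens of Lemma \ref{le:res}, with
\[
\ell=\lceil64\tau\rceil,\qquad n=\lceil2\ell/p\rceil,\qquad K=\lceil15\kappa\rceil .
\]
Then $\ell\le66\tau$ and $K\le16\kappa$, so $96\le D\le L$. Also $\ln(1+\eps)\le D$.

\emph{Property (P).} A token with a fixed route jumps at each step with conditional probability in $[p,\kappa p]$. The Chernoff bound gives $\PP_k(J<\ell)\le e^{-\ell/4}<1/32$. Moreover, $\E_k4^J\le e^{3\kappa pn}$, so
\begin{equation}\label{eq:tail}
\PP_k(J>m)\le2^{-m}\quad\mbox{for }m\ge5\kappa pn .
\end{equation}
Since $pn\le3\ell$, this covers all $m\ge K\ell$.

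\emph{Property (M).} Fix two merging routes. Let $U$ and $U'$ be the positions of the tokens along their routes, counted from the start of the common part. Initially both lie in $[-D,0]$. Once $U=U'\ge0$, the tokens stay together forever.

Call a step \emph{separated} if the tokens begin it at different nodes, and \emph{effective} if exactly one of them jumps. Only separated steps can be effective, and only effective steps change $U-U'$. By a), a separated step is effective with conditional probability at least $2p$. The probabilities of its two effective outcomes are each at least $p$, and by c) they differ by at most $\eps p$. Given that the step is effective, each outcome therefore has probability at least $q=1/(2+\eps)$.

After $2D$ effective steps we have $U+U'\ge0$ and $|U-U'|\le3D$. From then on, equality of $U$ and $U'$ ends all separated steps. Until that happens, $|U-U'|$, observed at effective steps, is dominated by a walk that starts at $3D$, goes down with probability $q$ and goes up otherwise.

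Every first-passage path of this walk to $0$ has $3D$ more down steps than up steps. Its probability is thus $(1+\eps)^{-3D}$ times its probability for the walk with $q$ and $1-q$ exchanged. The latter walk reaches $0$ stochastically no later than the symmetric walk. By reflection, the symmetric walk avoids $0$ for $t$ steps with probability at most $3D/\sqrt t$, which equals $1/2$ for $t=36D^2$.

Put $t_0=2D+36D^2$. We have shown that, with probability at least $\frac12(1+\eps)^{-3D}$, there are at most $t_0$ effective steps in total. Let $y=\lceil t_0/p\rceil$. By the Chernoff bound, the probability of more than $y$ separated steps together with at most $t_0$ effective steps is at most
\[
e^{-t_0/4}\le e^{-9D^2}\le\tfrac14(1+\eps)^{-3D}.
\]
So there are at most $y$ separated steps with probability at least $\frac14(1+\eps)^{-3D}$.

Let $T$ be the least multiple of $n$ with $T\ge2y$. Then (M) holds with $h=\frac18(1+\eps)^{-3D}$, and $T\le2y+n\le73D^2/p$. Hence
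\[
\frac{h}{4T}\ge\frac{p\,(1+\eps)^{-3D}}{2336\,D^2}\ge\gamma .
\]
Lemma \ref{le:transfer} now gives
\begin{equation}\label{eq:resdecay}
\E\|r(k)\|_1\le3e^{-\gamma k}\|r(0)\|_2 ,
\end{equation}
and Lemma \ref{le:res} turns this into (\ref{eq:rate}). \hfill$\square$

\textbf{Proof of Theorem \ref{th:sharp}:}
Start from the indicator of an arc. The state remains the indicator of an arc, whose length we denote by $G$, until $G\in\{0,N\}$. Only two agents can change their states: the first agent of the arc (the tail) and the agent just after the arc (the head).

Let all agents update independently with probability $2p$, except for one favored agent, which uses $\kappa p$. Favor the head if $G\le N/2$ and the tail otherwise. After consensus favor nobody. Conditions b) and c) are immediate, and a) holds because $2p(1-\kappa p)\ge p$.

Put $M=N/2$ and
\[
b=\kappa p(1-2p),\qquad d=2p(1-\kappa p),
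\]
so that $\rho=b/d\ge1+\eps/2$. The process $\min(G,N-G)$ is a birth and death chain on $\{1,\dots,M\}$, killed at $0$. From $y<M$ it moves up with probability $b$ and down with probability $d$. From $M$ it moves down with probability $b+d$. It is reversible, with weights $\rho^y$ for $y<M$.

Take the test function $\psi(y)=\min(y,N/4)$, and put $S=\sum_{y=1}^{N/4}\rho^y$. The Dirichlet form of $\psi$, including the killing term, equals $dS$. Its squared norm is at least
\[
(N/4)^2\sum_{y=N/4}^{M-1}\rho^y=(N/4)^2\rho^{N/4-1}S .
\]
By the variational principle, the largest eigenvalue $\lambda$ of the killed chain satisfies
\[
1-\lambda\le b\,(N/4)^{-2}\rho^{-N/4}\le\gamma' ,
\]
where we used $\tau\le N/4$. Choose the initial length at a maximum of the positive right eigenvector. The chain then survives $k$ steps with probability at least $\lambda^k$. Since $\gamma'\le1$, this is at least $(1-\gamma')^k$. \hfill$\square$

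\textbf{Proof of Theorem \ref{th:thin}:}
Let $K$ be the least positive integer with $K\ge165\kappa\lceil3+\ln K\rceil$. Then $K$ and $\nu$ depend only on $\kappa$. Put
\[
T=n=\lceil32D/p\rceil,\qquad H=\lceil\log_2(8\kappa pn)\rceil ,
\]
so that $32D\le pn\le33D$. Use the tokens of Lemma \ref{le:res}. At the start $k$ of an epoch, $\F_k$ does not include the new numbers $\beta_i$. Given these numbers, a token at node $i$ jumps with conditional probability in $[p/\beta_i,\kappa p/\beta_i]$. Since $\E\beta_i\le2$, it spends on average at most $2/p$ steps of the epoch at each entry of its fixed route.

\emph{Property (P).} If $J<\ell$, the token spends the whole epoch at its first $\ell$ entries. By Markov's inequality, this has probability at most $2\ell/(pn)\le1/32$. The bound (\ref{eq:tail}) still holds, and $5\kappa pn\le165\kappa\nu\ell\le K\ell$.

\emph{Property (M).} Cut two merging routes after the first $D$ entries of their common part. Each cut route has at most $2D$ entries. Let $\lambda_v$ count the occurrences of node $v$ among the $D$ common entries, so that $\sum_v\lambda_v=D$.

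For $\lambda_v>0$, let $b_v$ be the least power of two with $b_v\ge8\kappa pn/\lambda_v$. Then $2\le b_v\le2^H$, and
\[
\PP_k(\beta_v=b_v)=\frac1{Hb_v}\ge\frac{\lambda_v}{16H\kappa pn}.
\]
Condition on $\beta_v=b_v$. The expected number of updates of $v$ in the epoch is at most $\lambda_v/8$. A token needs at least $\lambda_v$ of them to leave its cut route, so it leaves with probability at most $1/8$. The other numbers $\beta_i$ keep their law. Hence the token spends on average at most $4D/p\le n/8$ steps at entries of its cut route other than $v$.

Each token is therefore away from $v$ for an expected fraction at most $1/4$ of the epoch. Both are at $v$ for an expected fraction at least $1/2$. Being together at different nodes are disjoint events, so (M) holds with
\[
h=\sum_v\frac{\lambda_v}{32H\kappa pn}\ge\frac1{1056\,\kappa H}.
\]
Finally, $n\le33\nu\ell/p$, and $H/\ln\ell$ is bounded in terms of $\kappa$. Lemmas \ref{le:transfer} and \ref{le:res} give the stated rate. \hfill$\square$

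\textbf{Proof of Theorem \ref{th:det}:}
The schedule is deterministic, so tokens may run backward from a fixed time $k_0$. Take $P=A$ and $Z=\{0,\dots,B-1\}$. After $t$ token steps, the state $(i,z)$ stands for the value $x_i(k_0-t-z)$.

The next step is defined with $k=k_0-t-1$. If $z>0$, the token moves to $(i,z-1)$. If $z=0$ and $i\in\sigma_k$, it tosses a coin and jumps with probability $\eta$, and a jump to node $j$ leads to $(j,d_{ij}(k))$. In all other cases its state is unchanged. For $k<0$ put $\sigma_k=V$ and $d_{ij}(k)=0$.

By (\ref{eq:delay}), the expected value represented by a token is constant for $t\le k_0$. Let $u(0)$ be the difference of the unit masses at $(i,0)$ and $(j,0)$. Then
\[
|x_i(k_0)-x_j(k_0)|\le\tfrac12\mu_{k_0}\Delta(x(0)),
\]
and $\|f_0\|_2\le(2/\pi_*)^{1/2}$.

A token tosses a coin at least once in any $2B$ consecutive steps. Take $\ell=\lceil64\tau\rceil$, $n=2B\lceil2\ell/\eta\rceil$ and $K=\lceil6B/\eta\rceil$. Property (P) follows from the Chernoff bound and from $J\le n\le K\ell$.

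Let $T$ be the least multiple of $n$ with $T\ge6BD$, and consider two tokens on merging routes. With probability at least $\eta^{2D}(1-\eta)^{2T}$, each of them jumps at every toss until it reaches the start of the common part, and does not jump again within the $T$ steps. On this event their states agree from step $3BD$ on. So (M) holds with $h=\frac12\eta^{2D}(1-\eta)^{2T}$.

Both $D/\tau$ and $T/\tau$ are bounded in terms of $B$ and $\eta$, and $\tau\ge1/2$. Hence $h/(4T)\ge e^{-C\tau}$, and Lemma \ref{le:transfer} completes the proof. \hfill$\square$

\subsection{Corollaries of Theorem \ref{th:main}}

On directed expanders, a logarithmic number of updates per agent is enough.

\begin{coro}
Let $A$ be doubly stochastic with conductance at least $\Phi_0>0$, and let $0<\delta<1$. Under conditions a) and b), $\E\Delta(x(k))\le\delta\,\Delta(x(0))$ for all $k\ge Cp^{-1}\ln(N/\delta)$, where $C$ depends only on $\Phi_0$ and $\kappa$.
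\end{coro}

\emph{Proof:} Apply Theorem \ref{th:main} with $\eps=\kappa-1$, $\pi_*=1/N$ and $\tau\le16/\Phi_0^2$. \hfill$\square$

Timing can also be used to move the agreed value \cite{NSS}. The next bound limits this effect. For fixed $\tau$ and $\kappa$, a group of vanishing stationary weight has vanishing expected influence, in the spirit of the wise crowds of \cite{GJ}.

\begin{coro}
Under the conditions of Theorem \ref{th:main}, the consensus value is $\sum_i\xi_ix_i(0)$ for a random probability vector $\xi$ determined by the update sequence. For every fixed $S\subseteq V$,
\[
\E\sum_{i\in S}\xi_i\le\frac{13\kappa p}{\gamma}\sqrt{\pi(S)} .
\]
The factor $\kappa p/\gamma$ depends only on $\tau$, $\kappa$ and $\eps$.
\end{coro}

\emph{Proof:} Applying Theorem \ref{th:main} to the unit vectors gives $\xi$. Now let $x(0)$ be the indicator of $S$, so that $\|r(0)\|_2\le2\sqrt{\pi(S)}$. At step $k$ the mean $\bar x$ changes by $\sum_{i\in\sigma_k}\pi_ir_i(k)$. By b), the expected size of this change is at most $\kappa p\,\E\|r(k)\|_1$. Sum (\ref{eq:resdecay}) over $k$, using $1-e^{-\gamma}\ge\gamma/2$. This bounds the expected consensus value by $\pi(S)+12\kappa p\gamma^{-1}\sqrt{\pi(S)}$, and $\kappa p/\gamma\ge1$. \hfill$\square$

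\end{document}
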